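# Download Once, Learn Together: Every Equilibrium of a One-Ticket Federated Bandit Market Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pavamana and Singh proposed a federated bandit market in which a server pays players for their observations and sells them the pooled data. Their players follow a prescribed algorithm, and the price is exogenous. We study players who optimize. With free access to the pool, each of $M$ players can suffer the full regret of learning alone. We show that one rule removes this loss: each player may download the pool once, at a time of its choosing. In *every* equilibrium, each player then has a $(1+o(1))/M$ fraction of the optimal single-player Bayes regret as the expected horizon grows. No centralized algorithm achieves a better leading constant. The result covers independent priors with densities bounded above and below, and arbitrarily correlated finite priors that require logarithmic exploration. The download rule uses no knowledge of the prior, the horizon or the number of players. We also find the server's asymptotically optimal price and show that no voluntary mechanism earns more to leading order.

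## I. Introduction

In a multi-armed bandit problem, a learner must pull inferior arms to identify the best one, and its regret measures the cost of doing so [2], [3]. If $M$ players face the same arms and pool their observations, this cost needs to be paid only once. Each player could then bear a $1/M$ share.

Each player would rather have the others pay. A shopper who can read reviews has a reason to let someone else try an unfamiliar product. If all shoppers reason this way, waiting can consume the entire benefit of pooling.

Pavamana and Singh [1] address this tension with a server that pays $S$ per upload and charges $B$ per download. They bound the group regret of players who all run one algorithm. They leave open the individual regret, the optimal price and the decision to share. Behind these lies a larger question: can a server that controls only access to data make self-interested players learn as well as a team?

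We show that it can, by selling each player one download. The proof rests on a dichotomy. A player who has not yet downloaded must explore for its own protection. A player who has downloaded will receive no more help, so it finishes exploring promptly. In both cases the pool fills up in time for anyone who waits.

### A. Related Work

Cooperative algorithms attain the centralized regret with little communication [4], [5]. Liu, Chen and Zhang [6] showed that one exchange at time $T^{1/M}$ suffices for obedient players on a fixed instance. We borrow this time scale. Here the players choose their own dates, and under a continuous prior the appropriate date depends on the unknown gap.

Free riding in bandit games was identified by Bolton and Harris [7] and by Keller, Rady and Cripps [8]. Efficient equilibria have since been constructed in some games with one safe and one risky arm [9], [10]. In that two-armed setting, restricting observation is known to help. This has been shown for delayed disclosure [11], private payoffs [12] and costly observation [13]. The last paper, by Marlats and Ménager, is closest to our model. It constructs two-player equilibria that improve on the symmetric equilibrium of [8].

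For general bandits, the closest result is that of Barnea, Schlisselberg and Mansour [14]. They sustain symmetric cooperative algorithms in equilibrium by verifying actions and excluding deviators. As they observe, their game also has equilibria with no collaboration. Their guarantees cover finite horizons and arbitrary priors. Ours are asymptotic, but hold in all equilibria and have the optimal constant. We know of no earlier guarantee of this kind for long-lived players and several unknown arms.

Jung, Kannan and Lutz [15] showed that pull counts alone can let a free rider achieve bounded regret. Our server therefore withholds the counts that [1] broadcasts.

**Our Contributions.** Let $V(T)$ be the optimal Bayes regret of a lone player with expected horizon $T$.

1. In every equilibrium of the one-ticket market, every player has regret $(1+o(1))V(T)/M$. The price of anarchy for regret tends to $1$ (Theorem 1).
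2. With free and unlimited access, the price of anarchy can tend to $M$ (Theorem 2).
3. The optimal ticket price is asymptotically $(1-1/M)V(T)$. It earns as much as any voluntary mechanism (Theorem 3).
4. For finite priors, withholding or falsifying uploads gains a player only $O(\log\log T)$ (Theorem 4).

**Organization of the Paper.** Section II defines the market. Section III gives the algorithm used to bound equilibrium regret. Section IV states the results, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

There are $M\ge2$ players and $N\ge2$ Bernoulli arms. The mean vector $\mu$ is drawn from a common prior $Q$. The best arm is $k^\star$, and $\Delta_k=\mu_{k^\star}-\mu_k$. We consider two classes of priors.

- A prior is **finite** if it has finite support and each point of the support has a unique best arm. The arms may be arbitrarily correlated.
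- A prior is **regular** if the means are independent, with densities on $[0,1]$ bounded between positive constants. The uniform prior is an example.

After each round the game ends with probability $1/T$. Put $\beta=1-1/T$ and $L=\log T$. The **one-ticket market** operates as follows.

1. Before round 1, each player privately decides whether to buy one ticket at price $B\ge0$.
2. At the start of any round, a holder may redeem its ticket. It receives the **pool**, which lists every player's arm and reward in each earlier round.
3. In every round, each player $p$ pulls an arm $A_p(t)$, uploads the result and earns $S$.

Players observe nothing else. As in [1], uploading is mandatory, except in Theorem 4. Player $p$ minimizes $R_p+B\Pr(p\text{ buys})$, where

$$R_p=\mathbb E\sum_{t\ge1}\beta^{t-1}\Delta_{A_p(t)} .$$

Let $V(T)$ be the minimum of this regret for a lone player. Let $W(n)$ be the corresponding minimum for exactly $n$ undiscounted rounds. The standard UCB1 bound [16] gives $V(T)=O(L)$ and $W(n)=O(\log n)$ for finite priors, and $V(T)=O(L^2)$ for regular priors.

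Players randomize with independent private seeds. Let $\rho_p$ be the round in which $p$ redeems. Set $\rho_p=1$ if it has no ticket and $\rho_p=\infty$ if it keeps its ticket forever. Its **solo run** consists of $\rho_p$ and its pulls and rewards before that round. Two facts are used throughout.

**(F1)** Given $\mu$, the solo runs are independent. The law of each depends only on its owner's strategy.

**(F2)** Given the pool and all seeds, the law of $\mu$ is $Q$ reweighted by the likelihood of the pooled rewards, whatever the strategies are. This holds because every decision is a function of seeds and earlier records.

By (F2), from round $\rho_p$ on, player $p$ faces a single-player bandit with a known posterior. Knowing the other players' seeds would not help it.

**Definition 1.** An *equilibrium* is a Nash equilibrium in which each player, from round $\rho_p$ on, plays optimally for its posterior after every pool of positive likelihood.

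The extra condition excludes threats that a player would not carry out. Every sequential equilibrium satisfies it.

Equilibria exist. Fix one optimal policy for each posterior. The remaining pure strategies form compact product spaces, and discounting makes the costs continuous. Glicksberg's theorem [17] gives a mixed equilibrium of this reduced game. By (F2), no player gains by changing its policy after redemption.

## III. A UCB-based Algorithm

We do not assume that anyone follows the algorithm below. It is available as a deviation, so its regret bounds the equilibrium regret. It has one parameter $\eta\in(0,1/8]$ and does not use the prior.

### A. Arm Pulling Decisions

Let $n_k$ and $\hat\mu_k$ be the number and mean of the samples of arm $k$ known to the player, including downloaded samples. With $\mathrm{kl}$ the Bernoulli divergence, define

$$U_k(t)=\max\Big\{x\in[\hat\mu_k,1]:\ n_k\,\mathrm{kl}(\hat\mu_k,x)\le \log^+\frac{T^\eta t}{n_k}\Big\}.\tag{1}$$

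This is an index of the type used by Lai [3] and by Garivier and Cappé [18], with an added factor $T^\eta$.

### B. The Redemption Decision

Let $\nu$ count the player's own pulls of arms other than its most pulled arm. The player redeems as soon as

$$t\ge T^{\eta+1/M}\,\nu^{1-1/M}.\tag{2}$$

**Algorithm 1 (One-Ticket UCB).**

1. Buy a ticket and pull every arm once.
2. At the start of each later round, redeem the ticket if it is unused and (2) holds.
3. Pull an arm that maximizes (1), upload the result and return to step 2.

**Remark 1.** If $\Delta$ is the smallest gap, then $\nu$ estimates $\Delta^{-2}$ up to logarithmic factors. Rule (2) therefore waits until somewhat after round $(T\Delta^2)^{1/M}/\Delta^2$. This is the date of [6] when time is measured in units of $\Delta^{-2}$.

## IV. Regret Analysis

### A. Group Regret and Individual Regret

**Lemma 1.** Under any protocol, even with unrestricted communication, $\sum_pR_p\ge V(T)$.

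*Proof.* A lone player can simulate the protocol by making the round-$t$ pull of player $p$ at time $M(t-1)+p\ge t$. This can only reduce the discount weight of each pull. ∎

Call a strategy **sound** if it plays optimally from $\rho_p$ on, as in Definition 1, and its expected regret before $\rho_p$ is at most $V(T)$. Equilibrium strategies are sound, because a player can always decline the ticket and learn alone.

**Lemma 2.** For each finite prior there are constants $K$ and $T_0$ such that the following holds for all $M\ge2$ and $T\ge T_0$. Against any sound opponents, a ticket holder can secure regret at most

$$W\big(\lceil T^{1/M}L^4\rceil\big)+K\log L .$$

*Proof.* See Appendix C. ∎

**Lemma 3.** For each regular prior and each $M$ there is a constant $K_0$ such that the following holds for every $\eta\in(0,1/8]$ and all sufficiently large $T$. Against any sound opponents, Algorithm 1 has regret at most $(1/M+K_0\eta)V(T)$.

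*Proof.* See Appendix E. ∎

**Theorem 1.** Let $Q$ be regular, or finite with $V(T)\ne o(\log T)$. Fix $M\ge2$ and $\varepsilon>0$. For all sufficiently large $T$ and every price

$$0\le B\le(1-1/M-\varepsilon)\,V(T),$$

in every equilibrium each player $p$ buys a ticket with probability one and has

$$\Big|R_p-\frac{V(T)}M\Big|\le\varepsilon V(T).$$

*Proof.* See Appendix F. ∎

**Remark 2.** The theorem allows $B=0$, in which case the server needs no knowledge of $Q$, $T$ or $M$. At this price and for finite priors, Lemma 2 also gives $R_p=O(L/M+\log L)$ in every equilibrium, uniformly in $M$.

The limit on downloads cannot simply be removed.

**Theorem 2.** Suppose that every player sees the pool in every round at no cost. There is a two-point prior with $V(T)=\Theta(\log T)$ such that, for all $M\ge2$ and $T\ge32$, some symmetric Markov perfect equilibrium has $R_p\ge V(T)-1/17$ for every $p$.

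*Proof.* See Appendix A. ∎

For this prior, restricting each player to one download divides the worst equilibrium regret by $M-o(1)$.

### B. The Optimal Price and the Sharing Decision

Call a mechanism, with a given equilibrium, **voluntary** if each player's regret plus expected net payment is at most $V(T)$.

**Theorem 3.** No voluntary mechanism gives the server an expected profit above $(M-1)V(T)$. Under the assumptions of Theorem 1, with $\varepsilon<1-1/M$, the one-ticket market with

$$B=(1-1/M-\varepsilon)V(T),\qquad S=\varepsilon V(T)/T$$

earns $(M-1-2M\varepsilon)V(T)$ in every equilibrium.

*Proof.* A voluntary mechanism collects at most $MV(T)-\sum_pR_p$, and Lemma 1 gives the upper bound. In the one-ticket market all players buy, by Theorem 1. The expected profit is therefore $MB-MTS$. ∎

**Remark 3.** With $S=B/T$ the server breaks even, and each player's regret plus net payment is $(1+o(1))V(T)/M$. The payments thus decide who receives the gain from collaboration without changing its leading term.

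**Theorem 4.** Let $Q$ be finite and $T$ large. Fix an equilibrium, and extend its strategies arbitrarily to pools with missing or impossible records. A player who may withhold or falsify each upload, and change the rest of its strategy, gains at most $K\log\log T$. The constant $K$ depends only on $Q$.

*Proof.* See Appendix G. ∎

## V. Conclusion and Future Work

One self-timed download per player makes every equilibrium asymptotically optimal and divides the regret equally. A posted ticket price can collect almost the entire gain, and the sharing reward can return it to the players.

The results concern a fixed prior and a long geometric horizon, and they do not give minimax guarantees. They assume that players cannot pass data to one another. Repeated downloads at a positive flat price remain open, as does the extension of Theorem 4 to regular priors.

## Appendix A. Regret When Data Are Free

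We prove Theorem 2 with a discrete-time analogue of the symmetric equilibrium in [8]. Let $\mu_1=1/4$. Let $\mu_2=1/2$ with probability $1/17$, and $\mu_2=0$ otherwise. After a success on arm 2, everyone pulls that arm and incurs no more regret.

Until then, let the state $n$ be $4$ plus the number of failures on arm 2. Weight each regret by the prior probability of the instance times the likelihood of these failures. In units of $4/17$, pulling arm 2 then costs $1$ and increases $n$ by one. Pulling arm 1 costs $2^{-n}$.

We construct probabilities $\alpha_n$ of pulling arm 2 and values $v(n)$. Write $d(n)=v(n)-v(n+1)$, and let $m$ be the least integer with $2^{m+1}\ge T+1$.

For $n\ge m$, put $\alpha_n=0$ and $v(n)=T2^{-n}$. Arm 1 is a best reply because $1+\beta T2^{-n-1}\ge T2^{-n}$. Here $0\le d(n)\le1$, and $d(m)\ge1/3$.

Now let $4\le n<m$. Assume that $0\le d(i)\le1$ for $i>n$, that $d(n+1)\ge1/3$, and that $v(n+1)\le T2^{-n-1}$. For $Z\sim\mathrm{Bin}(M-1,\alpha)$, put $v(n)=1+\beta\,\mathbb E v(n+1+Z)$. Then

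$$d(n)\le1-\beta\Pr(Z\ge1)/3 .$$

A player is indifferent between the arms exactly when

$$\varphi(\alpha):=\beta\,\mathbb E\,d(n+Z)=1-2^{-n}.$$

Since $n<m$, we have $1+\beta v(n+1)\le T2^{-n}$. Hence $\varphi(0)=1-(1+\beta v(n+1))/T\ge1-2^{-n}$. When $\Pr(Z=0)=1/2$, we have $\varphi\le1-\beta/12\le1-2^{-n}$.

By continuity there is a solution $\alpha_n$ with $\Pr(Z=0)\ge1/2$. At this solution, $1-2^{-n}\le1-(1-d(n))/2$, so

$$1-2^{1-n}\le d(n)\le1 .$$

Also $v(n)\le1+\beta v(n+1)\le T2^{-n}$, which completes the induction.

The bounded function $v$ solves each player's Bellman equation, so the profile is Markov perfect. Summing the bounds on $d$ gives $v(4)\ge v(m)+m-4-1/4$.

A lone player can try arm 2 for $m-4$ rounds and then settle, at cost at most $v(m)+m-4$. In the original units, $R_p\ge V(T)-1/17$. A player can ignore the pool, so $R_p\le V(T)$ as well. These bounds give $V(T)=\Theta(\log T)$. ∎

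## Appendix B. Preliminaries for Finite Priors

In Appendices B, C and G, $T$ is large and $K$ denotes constants depending only on $Q$. Choose $d_0>0$ so that distinct possible means of the same arm differ by at least $d_0$. Put $n_0=\lceil8L/d_0^2\rceil$.

The first lemma shows that an exactly optimal player identifies the best arm early.

**Lemma 4.** Let $\pi$ be any belief on the support of $Q$, and follow any policy that is optimal for $\pi$. Let $a$ be the first arm to be pulled $n_0+1$ times. This happens within $Nn_0+1$ rounds, and $\Pr_\pi(a\ne k^\star)\le KL/T$.

*Proof.* Let $\sigma\le Nn_0+1$ be the round of that pull. Write the discounted regret of the run as $X+\beta^{\sigma-1}\Delta_a+Y$, where $X$ and $Y$ cover the rounds before and after $\sigma$.

Consider a policy that skips this pull. It rounds the empirical mean of $a$ to the nearest possible value and simulates a reward with that mean. It then continues the original policy one round early.

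By Hoeffding's inequality, rounding the mean of the first $n_0$ samples is correct for every arm, except with probability $2NT^{-4}$. The runs can be coupled so that the new regret is $X+Y/\beta$ outside this event. It is always at most $T$. Optimality of the original policy therefore gives

$$\mathbb E[\beta^{\sigma-1}\Delta_a]\le(1/\beta-1)\,\mathbb EY+2NT^{-3}\le KL/T .$$

Here $\mathbb EY\le KL$ by comparison with UCB1. Since $\beta^{\sigma-1}\ge1/2$ and the positive gaps are bounded below, the claim follows. ∎

Given a suggestion $\hat a$, which is an arm or the symbol $\bot$, define the policy $\mathrm{Check}(\hat a)$ as follows. Pull each arm $O(\log L)$ times, so that the empirical best arm is $k^\star$ with probability at least $1-L^{-2}$. If the empirical best arm is $\hat a$, pull it forever. Otherwise run UCB1. Given $\mu$ and $\hat a$, the regret of this policy is at most

$$K\log L+KL\,\mathbf 1\{\hat a\ne k^\star\}+TL^{-2}\,\mathbf 1\{\hat a\notin\{k^\star,\bot\}\}.\tag{3}$$

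A run's **vote** after $n$ rounds is its most pulled arm, with ties broken by index. A wrong vote requires at least $n/2$ suboptimal pulls.

**Lemma 5.** The limit $C=\lim_nW(n)/\log n$ exists.

*Proof.* Fix a large $n$ and run an optimal $n$-round policy in independent blocks. By Markov's inequality, under each $\mu$ in the support, a block votes wrongly with probability at most $\delta=K(\log n)/n<1/2$.

Commit to an arm once it has $j$ more votes than all other arms together. By comparison with a biased random walk, the expected number of blocks is at most $j/(1-2\delta)$. The commitment is wrong with probability at most $(\delta/(1-\delta))^j$. Wald's identity gives

$$W(s)\le\frac{jW(n)}{1-2\delta}+s\Big(\frac{\delta}{1-\delta}\Big)^j .$$

Take $j=\lceil\log s/\log((1-\delta)/\delta)\rceil$. Then

$$\limsup_s\frac{W(s)}{\log s}\le\frac{W(n)}{(1-2\delta)\log((1-\delta)/\delta)}=(1+o(1))\frac{W(n)}{\log n}.$$

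Let $n\to\infty$ along a sequence attaining the lower limit. ∎

## Appendix C. Proof of Lemma 2

Put $m=\min\{M,\lceil L\rceil\}$ and $n=\lceil T^{1/m}L^3\rceil$. Player $p$ follows an optimal $2n$-round policy, redeems in round $2n+1$ and then plays optimally.

The first phase costs at most $W(2n)$, and $2n\le T^{1/M}L^4$. By (F2), the second phase costs no more than $\mathrm{Check}(\hat a)$ for any $\hat a$ computed from the pool and all seeds. We define $\hat a$ in two cases.

**Case 1: Some opponent has $\rho_j\le n$.** Choose the earliest such opponent, breaking ties by index. Let $\hat a$ be the arm of Lemma 4 for its play from round $\rho_j$ on. This arm is visible in the pool by round $2n$.

The choice of $j$ depends only on the seeds and the records before $\rho_j$. Given these, $\mu$ is distributed according to $j$'s posterior, by (F2). Hence the probability that this case occurs with a wrong suggestion is at most $KL/T$.

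**Case 2: Every opponent has $\rho_j>n$.** Fix in advance a set of $m$ players that includes $p$. Let $\hat a$ be their common vote after $n$ rounds if they agree, and $\bot$ otherwise.

Let $E_j$ be the event that $\rho_j>n$ and $j$ votes wrongly. Each solo run has Bayes regret at most $KL$, and $\beta^n\ge1/2$. For every $\mu$ in the support, Markov's inequality gives

$$\Pr\nolimits_\mu(E_j)\le KL/n\le KT^{-1/m}L^{-2}.$$

These events are independent given $\mu$, by (F1). A wrong suggestion requires all $m$ of them, which has probability at most $1/T$. The outcome $\bot$ requires at least one, which has probability at most $K/L$.

Altogether, $\Pr(\hat a=\bot)\le K/L$ and $\Pr(\hat a\notin\{k^\star,\bot\})\le KL/T$. By (3), the second phase costs $O(\log L)$. ∎

## Appendix D. Preliminaries for Regular Priors

Fix $\eta\in(0,1/8]$ and put $\bar T=\lceil T^{1+\eta}\rceil$. Constants $K$ may now depend on $Q$, $M$ and $\eta$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on $\eta$. All $o(\cdot)$ terms are uniform over strategies and over the instances considered.

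### D.1 Typical instances

For each $\mu$, label the best arm 1 and the second best arm 2, and put $\Delta=\mu_1-\mu_2$. Let $D$ be the set on which

$$\eta\le\mu_1\le1-\eta,\qquad T^{\eta-1/2}\le\Delta\le T^{-\eta},\qquad \Delta_k\ge\eta\ \ (k\ge3).$$

On $D$, put $h=\log(T\Delta^2)\in[2\eta L,L]$ and $I=\mathrm{kl}(\mu_2,\mu_1)\in[2\Delta^2,K\Delta^2]$. Define

$$w(d\mu)=\mathbf 1_D\,\frac{Q(d\mu)}{\Delta},\qquad \Lambda=\int_D\frac{\Delta h}{I}\,dQ .$$

The density bounds give $w(D)=O(L)$ and $\Lambda=\Theta(L^2)$. For the lower bound on $\Lambda$, restrict the integral to the set $D$ with $\eta=1/8$.

The other instances contribute little:

$$\int_{D^c}\sum_{k\ne k^\star}\min\{L/\Delta_k,\,T\Delta_k\}\,dQ=O(\eta)L^2+o(L^2).\tag{4}$$

To see this, fix the best arm and $k$. Gaps $\Delta_k<T^{-1/2}$ contribute $O(1)$. Gaps in $[T^{-1/2},T^{\eta-1/2}]$ or $[T^{-\eta},1]$ contribute $O(\eta)L^2$. For the remaining gaps, $\mu\notin D$ requires the best mean to lie within $\eta$ of $0$, of $1$ or of a third mean. This confines a coordinate other than the gap to a set of length $O(\eta)$.

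### D.2 Typical samples

For i.i.d. Bernoulli($\theta$) samples, $x>1$ and $\bar n\ge2$, Theorem 10 of [18], applied to both tails, gives

$$\Pr\big(\exists n\le\bar n:\ n\,\mathrm{kl}(\hat\theta_n,\theta)>x\big)\le2e\lceil x\log\bar n\rceil e^{-x}.\tag{5}$$

Order the samples that player $j$ sees up to round $\bar T$ as follows. List its solo samples first, then the other downloaded samples chronologically, then its own later samples. They can be generated in this order, because its solo run does not depend on the opponents. Given $\mu$, its data on each arm is therefore always an initial segment of one i.i.d. sequence.

Let $G_j$ be the event that these sequences satisfy $n\,\mathrm{kl}(\hat\mu_{k,n},\mu_k)\le\sqrt L$ for all $k$ and all $n\le M\bar T$. By (5), $\Pr_\mu(G_j)=1-o(1)$.

We also use the identity

$$\mathrm{kl}(a,x)=\mathrm{kl}(a,b)+\mathrm{kl}(b,x)+(b-a)(\operatorname{logit}x-\operatorname{logit}b).\tag{6}$$

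Let $\mu\in D$ and $i\in\{1,2\}$. Suppose that $|x-\mu_i|=o(1)$ and $n(x-\mu_i)^2\le KL$. Apply (6) with $a=\hat\mu_{i,n}$ and $b=\mu_i$. On $G_j$, Pinsker's inequality bounds $n$ times the last term by $KL^{3/4}$ in absolute value. Hence

$$n\,\mathrm{kl}(\hat\mu_{i,n},x)=\frac{n(x-\mu_i)^2}{2\mu_1(1-\mu_1)}+o(L).\tag{7}$$

Taylor's theorem also gives $I=(1+o(1))\Delta^2/(2\mu_1(1-\mu_1))$.

### D.3 Exploration before redemption

The next lemma adapts the change of measure of [2], [3] to a run that may stop.

**Lemma 6.** Suppose that a player's Bayes regret before its redemption round $\rho$ is at most $V(T)$. Let $t=t(\mu)\le T$ be a measurable integer function with $g:=\log(t\Delta^2)\ge\eta L/M$. Let $A$ be the event that $\rho>t$ and the player pulls arm 2 at most $(1-\eta)g/I$ times in the first $t$ rounds. Then $\Pr_\mu(A)=o(1)$ for all $\mu\in D$ outside a set of $w$-measure at most $K$.

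*Proof.* Obtain $\mu'$ from $\mu$ by raising $\mu_2$ to $\mu_1+\Delta/L$. Let $r(\mu')$ be the player's expected regret before redemption under $\mu'$.

For fixed identities of the two best arms, the map $\mu\mapsto\mu'$ is linear and injective, with Jacobian $1/L$ in absolute value. The density bounds give

$$\int_Dr(\mu')\,Q(d\mu)\le KL\,V(T)\le KL^3 .$$

The set where $r(\mu')>L^3/\Delta$ therefore has $w$-measure at most $K$. Fix $\mu$ outside it.

Put $\bar n=(1-\eta)g/I$, and note that $\bar n\le t/2$. Under $\mu'$, every pull of an arm other than 2 costs at least $\Delta/L$. Since $\beta^t\ge1/4$,

$$\Pr\nolimits_{\mu'}(A)\le\frac{8L\,r(\mu')}{t\Delta}\le8L^4e^{-g}.$$

Let $Z_i$ be the log-likelihood ratio of $\mu$ to $\mu'$ for the player's first $i$ own samples of arm 2. Changing measure gives

$$\Pr\nolimits_\mu(A)\le\Pr\nolimits_\mu\Big(\max_{i\le\bar n}Z_i>(1-\eta/2)g\Big)+8L^4e^{-\eta g/2}.$$

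The increments of $Z_i$ have mean $(1+o(1))I$ and variance at most $K\Delta^2$. Kolmogorov's inequality bounds the first term by $K/g$. Both terms tend to zero. ∎

Apply the lemma to an optimal lone player, with $\rho=\infty$ and $t=\lceil T/L\rceil$. Then $\beta^t\to1$ and $g\ge h-\log L$. Integrating the regret from arm 2 gives

$$V(T)\ge(1-\eta)\Lambda-o(L^2).\tag{8}$$

### D.4 Exploration after redemption

The Gittins index of an arm with unknown mean $\theta$ and future rewards $X_1,X_2,\ldots$ is

$$\gamma=\sup_{\tau\ge1}\frac{\mathbb E\sum_{t\le\tau}\beta^{t-1}X_t}{\mathbb E\sum_{t\le\tau}\beta^{t-1}},$$

where $\tau$ ranges over stopping times. With independent arms and geometric discounting, a pull is optimal if and only if its arm has maximal index [19, Theorem 6.1.1].

We need two bounds, in the spirit of [20], [21]. For $x,\epsilon\in(0,1)$,

$$\gamma\le x+T\Pr(\theta>x),\tag{9}$$

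$$\Pr(\theta\ge x+\epsilon)>\frac4{T\epsilon^2}\ \Longrightarrow\ \gamma>x.\tag{10}$$

For (9), observe that

$$\mathbb E\sum_{t\le\tau}\beta^{t-1}(X_t-x)=\mathbb E\Big[(\theta-x)\sum_{t\le\tau}\beta^{t-1}\Big]\le T\Pr(\theta>x),$$

and that the denominator in $\gamma$ is at least one.

For (10), stop when $\Sigma_t=\sum_{i\le t}(X_i-x)$ first falls to $-1/\epsilon$ or below. The stopped discounted sum is a convex combination of the values $\Sigma_{t\wedge\tau}$, so it is at least $-2/\epsilon$. Given $\theta\ge x+\epsilon$, Hoeffding's lemma shows that $e^{-8\epsilon\Sigma_t}$ is a supermartingale. The stopping probability is then at most $e^{-8}$, and the conditional expectation of the discounted sum is at least $\epsilon T/2$. Under the hypothesis of (10), the overall expectation is positive.

**Lemma 7.** Let $\mu\in D$, and let player $j$ play optimally from round $\rho_j\le T$. On $G_j$, the pool contains more than $(1-\eta)h/I$ samples of arm 2 after at most $N\lceil L^4/\Delta^2\rceil$ further rounds.

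*Proof.* Put $\epsilon=\Delta/L$. Up to constant factors, an arm with $n\ge1$ samples of mean $\hat\mu$ has posterior density $e^{-n\,\mathrm{kl}(\hat\mu,y)}/J$, where

$$\frac1{n+1}\le J=\int_0^1e^{-n\,\mathrm{kl}(\hat\mu,y)}\,dy\le\frac K{\sqrt n}.$$

The lower bound follows from the beta integral, and the upper bound from Pinsker's inequality.

First consider any arm with $n\ge L^2/\epsilon^2$ samples. On $G_j$ its empirical mean is at most $\mu_1+\epsilon/2$. Its posterior mass above $\mu_1+\epsilon$ is thus at most $K(n+1)e^{-L^2/2}$. By (9), its index is at most $\mu_1+2\epsilon$.

Next suppose that arm 2 has $1\le n\le(1-\eta)h/I$ samples. Take $y$ in the interval of length $1/(L\sqrt n)$ starting at $\mu_1+3\epsilon$. By (7),

$$n\,\mathrm{kl}(\hat\mu_{2,n},y)=nI+o(L)\le(1-\eta)h+o(L).$$

The posterior mass of this interval is at least $e^{-(1-\eta)h-o(L)}$. Since $h\ge2\eta L$, this exceeds $4L^2e^{-h}=4/(T\epsilon^2)$. If $n=0$, the mass above $\mu_1+3\epsilon$ is at least a positive constant. In either case, (10) shows that the index of arm 2 exceeds $\mu_1+2\epsilon$.

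So while $j$ knows at most $(1-\eta)h/I$ samples of arm 2, it pulls only arms with fewer than $L^4/\Delta^2$ known samples. There are at most $N\lceil L^4/\Delta^2\rceil$ such pulls. Every sample known to $j$ is in the pool. ∎

## Appendix E. Proof of Lemma 3

Player $p$ follows Algorithm 1. Rounds after $\bar T$ cost at most $T\beta^{\bar T}=o(1)$, so we ignore them. In earlier rounds, the level $\log(T^\eta t/n_k)$ in (1) lies in $[\eta L/2,2L]$.

**Step 1: A bound for every instance.** Fix a suboptimal arm $k$ and put $\epsilon=\Delta_k/4$. Suppose that $U_{k^\star}(t)<\mu_{k^\star}-\epsilon$ when the best arm has $n$ samples. By (6) and Pinsker's inequality,

$$n\,\mathrm{kl}(\hat\mu_{k^\star,n},\mu_{k^\star})>\log(T^\eta t/n)+2n\epsilon^2\ge\log(T^\eta t\epsilon^2).$$

For $t\ge\epsilon^{-2}$, inequality (5) bounds the probability of this by $KL^2/(T^\eta t\epsilon^2)$. The expected number of such rounds is therefore at most $2/\epsilon^2$.

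Any other pull of $k$, after the first, has $U_k\ge\mu_k+3\epsilon$. Then either $\hat\mu_k>\mu_k+\epsilon$ or, by Pinsker's inequality, $n_k\le4L/\Delta_k^2$. Different pulls occur at different values of $n_k$. By Hoeffding's inequality, the expected number of $n$ with $\hat\mu_{k,n}>\mu_k+\epsilon$ is at most $1/(2\epsilon^2)$.

The number of pulls of $k$ by player $p$ is thus at most

$$5L/\Delta_k^2+\xi_k,\qquad\text{where }\xi_k\ge0\text{ and }\mathbb E_\mu\xi_k\le40/\Delta_k^2.\tag{11}$$

Arm $k$ also costs at most $T\Delta_k$. By (4) and (11), instances outside $D$ cost $O(\eta)L^2+o(L^2)$. On $D$, the arms $k\ge3$ cost at most $KL$. It remains to count the pulls of arm 2 on $D$.

**Step 2: When arm 2 is pulled.** Fix $\mu\in D$ and assume $G_p$. Then $U_1\ge\mu_1$ in every round, and Pinsker's inequality gives

$$U_k\le\mu_k+2\sqrt{L/n_k}\quad\text{for all }k.\tag{12}$$

A suboptimal arm is therefore pulled only when $n_k\le4L/\Delta^2$.

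If arm 2 is pulled in a round $t>N$, then $n_2\,\mathrm{kl}(\hat\mu_2,\mu_1)\le\log(T^\eta t/n_2)$. This follows from $U_2\ge\mu_1$ if $\hat\mu_2\le\mu_1$, and from $G_p$ otherwise. Using (7), we obtain

$$n_2I\le\log^+(t\Delta^2)+\eta L+o(L).\tag{13}$$

The case $n_2<\Delta^{-2}$ is included, since then $n_2I\le K$.

**Step 3: When the ticket is redeemed.** Put $t^*=\lceil(T\Delta^2)^{1/M}/\Delta^2\rceil\le2T^{1-\eta}$. We claim that on $G_p$,

$$T^\eta t^*/2\le\rho_p\le KL\,T^\eta t^*<\bar T.\tag{14}$$

Step 2 gives $\nu\le KL/\Delta^2$, so the upper bound follows from (2).

For the lower bound it suffices to show that $\nu\ge\Delta^{-2}$ at redemption. Suppose not, and fix $\nu$ at its value in that round. One of arms 1 and 2, say $i$, is not the most pulled arm. It had at most $\nu$ samples in all earlier rounds.

Apply (7) with $x=\mu_1+1/(L\sqrt\nu)$. Since $n_i(x-\mu_i)^2\le4$, we get $n_i\,\mathrm{kl}(\hat\mu_i,x)=o(L)$. Hence $U_i\ge x$ in every round $N<t<\rho_p$. By (12), an arm was pulled in these rounds only if it had at most $4L^3\nu$ samples. Therefore

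$$\rho_p\le KL^3\nu<T^\eta\nu\le T^{\eta+1/M}\nu^{1-1/M},$$

where the last step uses $\nu\le T$. This contradicts (2) and proves (14).

By (13) and (14), player $p$ pulls arm 2 at most

$$(h/M+2\eta L+o(L))/I\tag{15}$$

times before redemption. Afterwards it pulls arm 2 only while its known sample count is at most

$$(h+2\eta L+o(L))/I.\tag{16}$$

**Step 4: What the pool contains.** Apply Lemma 6 with $t=t^*$ to every opponent. By (F1), its hypothesis is unaffected by the strategy of $p$. The exceptional instances have total $w$-measure at most $K$, so by (11) they cost at most $KL$.

For every other $\mu\in D$, with probability $1-o(1)$ all events $G_j$ hold and no opponent's event $A$ occurs. Assume this, and consider two cases.

*Case 1: Some opponent has $\rho_j\le t^*$.* By (14), $\rho_p>t^*+N\lceil L^4/\Delta^2\rceil$. By Lemma 7, the pool that $p$ downloads has more than $(1-\eta)h/I$ samples of arm 2. By (16), player $p$ adds at most $(3\eta L+o(L))/I$ pulls to (15).

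*Case 2: Every opponent has $\rho_j>t^*$.* Each opponent supplies at least $(1-\eta)h/(MI)$ samples of arm 2 before $\rho_p$. If $p$ does not pull arm 2 again, (15) applies. Otherwise, subtracting the opponents' samples from (16) bounds its own total by $(h/M+3\eta L+o(L))/I$.

In both cases $p$ pulls arm 2 at most $(h/M+5\eta L+o(L))/I$ times. By (11), the complementary event contributes $o(L)/\Delta^2$ pulls in expectation. The regret from arm 2 is therefore at most

$$\frac{\Delta h}{MI}+\frac{3\eta L+o(L)}{\Delta}.$$

Integrating over $D$ and adding the terms from Step 1 gives

$$R_p\le\Lambda/M+O(\eta)L^2+o(L^2).$$

Since $\Lambda=\Theta(L^2)$, inequality (8) completes the proof. ∎

## Appendix F. Proof of Theorem 1

We first show that, for large $T$, a ticket holder can secure regret at most $(1+\varepsilon)V(T)/M$ against all sound opponents. For regular priors, this is Lemma 3 with a small $\eta$.

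For finite priors, Lemmas 2 and 5 let a ticket holder secure $(C/M+o(1))L$. Applying this to an equilibrium at $B=0$ and using Lemma 1 gives $V(T)\le(C+o(1))L$. Conversely, with $s=\lceil T/L\rceil$,

$$V(T)\ge\beta^sW(s)=(C-o(1))L.$$

Thus $V(T)=(C+o(1))L$. The hypothesis on $V(T)$ gives $C>0$, and the guarantee follows.

Now fix an equilibrium. Its strategies are sound, so each player can secure a total cost of at most

$$B+(1+\varepsilon)V(T)/M<V(T).$$

Without a ticket its cost is at least $V(T)$. Hence it buys with probability one, and $R_p\le(1+\varepsilon)V(T)/M$. This holds for all players, so Lemma 1 gives

$$R_p\ge V(T)-(M-1)(1+\varepsilon)V(T)/M\ge(1/M-\varepsilon)V(T).\qquad∎$$

## Appendix G. Proof of Theorem 4

Given a dishonest strategy for player $p$, we construct an honest one with the same ticket decision and at most $K\log L$ additional regret. The honest strategy earns at least as much from sharing, and it is not a profitable deviation from the equilibrium. The theorem follows.

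If $p$ has no ticket or never redeems it, its uploads do not affect its regret. The honest strategy then makes the same pulls.

Otherwise, the honest strategy copies the pulls made before the dishonest redemption round $\rho$. It then runs UCB1 for $Nn_0+1$ rounds, at cost $O(\log L)$. Finally it redeems and plays optimally. By (F2), we may bound this last phase by any policy that uses the pool and all seeds.

Put $\kappa=\min_{j\ne p}\rho_j$, which does not depend on the behavior of $p$.

**Case 1: $\kappa\ge\rho$.** The opponents' records before round $\rho$ come from their solo runs, so they are the same under both strategies. Player $p$ can reconstruct what the dishonest strategy would have seen and run its continuation on fresh rewards. The delay only reduces the discounted regret of this continuation.

**Case 2: $\kappa<\rho$.** The pool contains the first $Nn_0+1$ pulls made from round $\kappa$ by the earliest opponent. Let $\hat a$ be the arm of Lemma 4 for that opponent. As in Appendix C, the probability that this case occurs with $\hat a\ne k^\star$ is at most $KL/T$. By (3), running $\mathrm{Check}(\hat a)$ contributes $O(\log L)$ in expectation.

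Summing over the two cases, the honest strategy has at most $K\log L$ additional regret. ∎
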